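# Safe Agents Trade Speed for Harm

Claude

*Autonomous unpublished manuscript*

## Abstract

A game is safe if no player's gradient harms another player to first order. Learning algorithms take finite steps, and this paper determines how much harm those steps can do. In strongly-typed games, gradient descent with the standard learning rate $1/L$ does none. In games that are merely safe, the harm grows with the condition number $\kappa$ of the other player's loss. For quadratic losses and learning rate $\eta$, the worst case multiplies that loss by $\kappa^{(2/\pi)\arcsin(\eta L/2)}$, up to logarithmic factors. We find the corresponding exponent for every stable first-order method with fixed coefficients. An exact trade-off follows: for $0<\theta<1$, the best convergence rate that such a method can achieve with harm $O(\kappa^\theta)$ is $k^{-(1+\theta)}$.

## 1. Introduction

*"The dose makes the poison"*

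Balduzzi (2017) calls a game safe when an infinitesimal gradient step by one player cannot increase the loss of another, and proves that strongly-typed games are safe. An agent that wants to use this guarantee must still choose a learning rate and an optimizer. What is left of the guarantee once it has chosen?

**Strongly-typed games.** With types, the whole guarantee survives. Theorem 1 shows that an agent whose own loss is $L$-smooth can take a step of size $1/L$ without increasing anyone's loss. No convexity is needed, and the other losses may have arbitrarily large curvature.

**Safe games.** Without types, every positive learning rate can be harmful. Consider a learner who runs gradient descent with $h=\eta L\le 1$, and a bystander whose loss has condition number $\kappa$. The table gives the largest factor by which the bystander's excess loss can grow during the run.

| Game | Worst-case harm | Harm stays bounded |
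|---|---|---|
| Quadratic, common minimizer, not assumed safe | $\Theta(\kappa)$ | never |
| Safe, convex | $\Theta(1+h^2\kappa)$ | iff $h=O(\kappa^{-1/2})$ |
| Safe, quadratic | $\kappa^{(2/\pi)\arcsin(h/2)}$, up to logarithms | iff $h=O(1/\log\kappa)$ |
| Strongly-typed | $1$ | always |

At the standard learning rate, the third row is $\kappa^{1/3}$.

**Speed and harm.** The main result, theorem 2, covers all stable first-order methods with fixed coefficients. There is a nested family of teardrop-shaped sets in the complex plane, and a method's harm in quadratic games is determined by the teardrops on which it is stable. Theorem 3 specializes to gradient descent, and theorem 4 derives the optimal trade-off between speed and harm. In particular, Nesterov's method has the same harm exponent in safe games as in unsafe ones.

**Scope and related work.** Safety of two convex losses is the acute-angle condition of monotone operator theory, under which *implicit* steps do no harm (Brézis, 1973, ch. IV). For quadratics it is positivity of a Jordan product (Strang, 1962). That explicit methods can destroy a Lyapunov function is familiar from the theory of A-stability (Dahlquist, 1963). The role of curvature in conflicts between tasks is discussed by Yu et al. (2020). Standard discretization estimates give bounds linear in $\kappa$ at a fixed learning rate, see section 5. We know of no earlier sublinear bound, and of no finite-step guarantee for general strongly-typed games.

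Several tools are borrowed. Proving matrix inequalities through Fourier transforms follows Bhatia & Parthasarathy (2000). We use the numerical range theorem of Crouzeix & Palencia (2017). The effect of a corner on polynomial growth goes back to Szegő (1925); see Nevanlinna (1993) for polynomial acceleration on sets in the plane. Azizian et al. (2020) apply such sets to games with complex spectra. Our spectra are real, and the complex sets come from the bystander's geometry.

**Terminology.** Actions are unconstrained and losses are continuously differentiable. A function is $L$-smooth if its gradient is $L$-Lipschitz. For $B\succ0$, write $\|w\|_B^2=\langle w,Bw\rangle$ and $\|M\|_B=\|B^{1/2}MB^{-1/2}\|$. The numerical range of a matrix is $W(M)=\{v^*Mv:v\in\mathbb C^D,\ \|v\|=1\}$. We use the classical integral

$$\int_{\mathbb R}\frac{e^{iuy}\,du}{\cosh u+\cos a}=\frac{2\pi\sinh(ay)}{\sin a\,\sinh(\pi y)},\qquad 0<a<\pi, \tag{1}$$

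which equals $\pi/\cosh(\pi y/2)$ when $a=\pi/2$.

## 2. Finite Steps

### 2.1. Safety and types

The following definitions are from Balduzzi (2017). A **type** on a Euclidean space $V$ is a family of mutually orthogonal projections summing to the identity. In a **game**, player $m$ has a loss $\ell_m:V\to\mathbb R$ and controls the range of a projection $\pi_m$ from a fixed type. The game is **open** if every $\pi_m$ is the identity. It is **safe** if

$$\langle\pi_m\nabla\ell_m(w),\nabla\ell_n(w)\rangle\ge0\quad\text{for all }m,n,w.$$

It is **strongly-typed** if there is a type $\{\tau_l\}$ commuting with the $\pi_m$, and differentiable functions $f_l$ and $g_n$, such that

$$\ell_n(w)=g_n\big(f_1(\tau_1w),f_2(\tau_2w),\dots\big)\quad\text{and}\quad\frac{\partial g_m}{\partial f_l}\frac{\partial g_n}{\partial f_l}\ge0\ \text{ for all }l,m,n.$$

### 2.2. Warmup: Is any step small enough?

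*Example* 1 (a safe game in which every learning rate does harm). Consider the open game with $\ell_1=\frac12w^\intercal Aw$ and $\ell_2=\frac12w^\intercal Bw$, where

$$A=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad B=\begin{pmatrix}6&4\\4&3\end{pmatrix}.$$

It is safe because $\langle Aw,Bw\rangle=6(w_1+w_2)^2$. A step of size $\eta$ by player 1 from $w=(1,-1)$ multiplies $\ell_2$ by $1+2\eta^2$.

### 2.3. Strongly-typed steps do no harm

Let the players update simultaneously with learning rates $\eta_m\ge0$. The joint action moves from $w$ to $w-\xi(w)$, where $\xi=\sum_m\eta_m\pi_m\nabla\ell_m$.

**Theorem 1.** *Suppose the game is strongly-typed and $\xi$ is 1-Lipschitz in the joint coordinates of the players with $\eta_m>0$. Then*

$$\ell_n(w-\xi(w))\le\ell_n(w)\quad\text{for all }n\text{ and }w.$$

*In particular, a player whose loss is $L$-smooth in its own coordinates harms nobody by a gradient step with $\eta\le1/L$.*

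The idea is to undo the step one latent factor at a time.

*Proof.* The distinct nonzero products $\tau_l\pi_m$ are mutually orthogonal projections $\sigma_j$ whose sum fixes $\xi(w)$. Fix $\sigma_j=\tau_l\pi_m$ and a point $q$. By the chain rule, $\sigma_j\nabla\ell_n(q)=(\partial g_n/\partial f_l)\,d$ for a vector $d$ independent of $n$. The coefficients share a sign, and $\sigma_j\xi(q)$ is a nonnegative combination of these vectors. Hence

$$\langle\xi(q),v\rangle\,\langle\nabla\ell_n(q),v\rangle\ge0\quad\text{for all }v\in\operatorname{range}\sigma_j. \tag{2}$$

Let $v_1,\dots,v_J$ be the nonzero vectors among the $\sigma_j\xi(w)$. Fix $n$ and $0<t<1$. For $s\in[0,t]^J$, put $q(s)=w-\sum_js_jv_j$. The set

$$Q=\big\{s\in[0,t]^J:\ \ell_n(q(s))\ge\ell_n(w-t\xi(w))\big\}$$

is compact and contains $(t,\dots,t)$. Choose $s\in Q$ minimizing $\sum_js_j$, and write $q=q(s)$. If $s\ne0$, the Lipschitz condition gives

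$$\sum_js_j\langle\xi(q),v_j\rangle\ \ge\ \langle\xi(w),w-q\rangle-\|w-q\|^2=\sum_js_j(1-s_j)\|v_j\|^2>0.$$

So some $j$ has $s_j>0$ and $\langle\xi,v_j\rangle>0$ on a neighborhood of $q$. By (2), $\langle\nabla\ell_n,v_j\rangle\ge0$ there. Decreasing $s_j$ slightly therefore keeps $s$ in $Q$, a contradiction. Thus $0\in Q$, and letting $t\to1$ finishes the proof. □

*Example* 2 (the constant is optimal). The open game on $\mathbb R$ with $\ell_1=w^2/2$ and $\ell_2=\min(w,0)^2$ is strongly-typed. From $w=1$, any step by player 1 with $\eta>1$ harms player 2.

## 3. Quadratic Games

From now on we study safe open games between a **learner** with convex loss $\ell_1$ and a **bystander** with strongly convex loss $\ell_2$. The same setting arises when a player controls one block of coordinates, both losses have these properties on that block, and the other blocks are held fixed.

Normalize so that $\ell_1$ is 1-smooth, and $\ell_2$ is 1-strongly convex and $\kappa$-smooth with minimum $\ell_2(0)=0$. Safety forces $\nabla\ell_1(0)=0$. To see this, apply it at the point where $\nabla\ell_2=-\epsilon\nabla\ell_1(0)$, divide by $\epsilon$, and let $\epsilon\downarrow0$.

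If both losses are quadratic, then $\ell_1=\frac12w^\intercal Aw$ and $\ell_2=\frac12w^\intercal Bw$ for symmetric matrices satisfying

$$0\preceq A\preceq I,\qquad I\preceq B\preceq\kappa I,\qquad AB+BA\succeq0. \tag{3}$$

Replacing $A$ by $(1-\epsilon)A+\epsilon I$ preserves (3). By continuity, we may therefore assume $A$ is invertible when proving upper bounds.

### 3.1. Methods and their harm

**Definition 1.** *A **method** is a sequence of real polynomials $p_k$ with $\deg p_k\le k$ and $p_k(0)=1$. Its iterates are $w_k=p_k(A)w_0$. It is **stable on** $\Omega\subset\mathbb C$ if $\sup_k\sup_\Omega|p_k|<\infty$. All methods are assumed stable on $[0,1]$.*

This covers stable algorithms that combine past gradients with predetermined coefficients. Gradient descent with learning rate $h$ has $p_k(\lambda)=(1-h\lambda)^k$. A method is told nothing about the bystander, not even $\kappa$.

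**Definition 2.** *The **harm** and **harm exponent** of a method are*

$$H(\kappa)=\sup\frac{\ell_2(w_k)}{\ell_2(w_0)}=\sup\|p_k(A)\|_B^2\qquad\text{and}\qquad\theta=\limsup_{\kappa\to\infty}\frac{\log H(\kappa)}{\log\kappa}.$$

*The supremum is over all $k$, all $w_0\neq 0$, and all pairs satisfying (3) in any finite dimension.*

Stability on $[0,1]$ gives $1\le H(\kappa)=O(\kappa)$, so $0\le\theta\le1$.

*Example* 3 (the extremes). If $A$ and $B$ commute, as in corollary 1 of Balduzzi (2017), then $\|p_k(A)\|_B=\|p_k(A)\|$ is bounded independently of $\kappa$. At the other extreme, drop safety. Let $A$ project onto $(1,1)$, and take $B=\operatorname{diag}(1,\kappa)$ and $w_0=(1,0)$. Any method with $p_k(1)\to0$ multiplies $\ell_2$ by $(1+\kappa)/4$ in the limit.

### 3.2. Safety confines the numerical range

For $0\le\alpha<1$, put $\phi=\pi\alpha/2$ and define

$$\Gamma_\alpha=\{\cosh z:|\operatorname{Im}z|\le\phi\},\qquad\Omega_\alpha=\{0\}\cup\{1/\mu:\mu\in\Gamma_\alpha\}.$$

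Then $\Omega_0=[0,1]$. For $\alpha>0$, the set $\Gamma_\alpha$ is the convex region bounded by a branch of a hyperbola:

$$\Gamma_\alpha=\{X\cos\phi+iY\sin\phi:\ X>0,\ X^2-Y^2\ge1\}.$$

Its inverse $\Omega_\alpha$ is a **teardrop** in the right half-plane, with a corner of angle $\pi\alpha$ at the origin.

The next lemma describes the learner in the norm $\|\cdot\|_{B^\alpha}$, which lies between the Euclidean norm and the bystander's.

**Lemma 1.** *Suppose (3) holds, $A$ is invertible and $0<\alpha<1$. Then*

$$W\big(B^{\alpha/2}A^{-1}B^{-\alpha/2}\big)\subset\Gamma_\alpha.$$

*Proof.* Put $C=A^{-1}\succeq I$, and choose an orthonormal basis in which $B=\operatorname{diag}(e^{2t_j})$. Since $CB+BC=C(AB+BA)C$, the matrix

$$S=\tfrac12B^{-1/2}(CB+BC)B^{-1/2}$$

is positive semidefinite. Its entries are $S_{jl}=C_{jl}\cosh(t_j-t_l)$. Shifting the contour in (1), with $a=\pi/2$, gives

$$\frac{e^{\zeta t}}{\cosh t}=\frac1\pi\int_{\mathbb R}\frac{e^{2iut/\pi}\,du}{\cosh(u+i\pi\zeta/2)},\qquad|\operatorname{Re}\zeta|<1.$$

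For a complex unit vector $v$, it follows that

$$F(\zeta):=v^*B^{\zeta/2}CB^{-\zeta/2}v=\int_{\mathbb R}\frac{\nu(u)\,du}{\cosh(u+i\pi\zeta/2)},$$

where $\nu(u)=\frac1\pi\sum_{j,l}\bar v_jv_lS_{jl}e^{2iu(t_j-t_l)/\pi}$ is bounded and nonnegative.

When $\zeta=2iy/\pi$ with $y$ real, $B^{\zeta/2}$ is unitary. Hence

$$\int_{\mathbb R}\frac{\nu(u)\,du}{\cosh(u-y)}\ge1\quad\text{for all }y\in\mathbb R. \tag{4}$$

When $\zeta=\alpha$, we have $F(\alpha)=X\cos\phi-iY\sin\phi$, where

$$X=\int\frac{\cosh u\ \nu(u)\,du}{\cosh^2u-\sin^2\phi},\qquad Y=\int\frac{\sinh u\ \nu(u)\,du}{\cosh^2u-\sin^2\phi}.$$

Note that $X>|Y|$. The identity $\cosh(u+y)\cosh(u-y)=\cosh^2u+\sinh^2y$ and (4) give

$$X\cosh y+Y\sinh y=\int\frac{\cosh(u+y)\,\nu(u)\,du}{\cosh^2u-\sin^2\phi}\ \ge\ \int\frac{\nu(u)\,du}{\cosh(u-y)}\ \ge\ 1.$$

The minimum of the left side over $y$ is $\sqrt{X^2-Y^2}$. Thus $F(\alpha)\in\Gamma_\alpha$. □

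### 3.3. A worst-case game

One family of games provides the lower bounds for every method. On $L^2(\mathbb R)$, let $\mathcal A$ be convolution with $a$, and let $\mathcal B_\kappa$ be multiplication by $b_\kappa$, where

$$a(x)=\frac1{2\pi\cosh(x/2)},\qquad b_\kappa(x)=\frac{1+\kappa e^x}{1+e^x}.$$

By (1) and analytic continuation, the functions $e_z(x)=e^{izx/\pi}$ satisfy

$$a*e_z=\frac{e_z}{\cosh z},\qquad|\operatorname{Im}z|<\pi/2. \tag{5}$$

**Lemma 2.** *The pair $(\mathcal A,\mathcal B_\kappa)$ satisfies (3), and every method has $\|p_k(\mathcal A)\|^2_{\mathcal B_\kappa}\le H(\kappa)$.*

*Proof.* Taking $z$ real in (5) shows $0\preceq\mathcal A\preceq I$. Write $\mathcal B_\kappa=I+(\kappa-1)\Sigma$, where $\Sigma$ multiplies by $\sigma(x)=e^x/(1+e^x)$. We have

$$\sigma(x)+\sigma(y)=2\sigma(x)\sigma(y)+\frac{e^x+e^y}{(1+e^x)(1+e^y)},\qquad a(x-y)(e^x+e^y)=\frac{e^{(x+y)/2}}{\pi}.$$

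Therefore $\mathcal A\Sigma+\Sigma\mathcal A$ is $2\Sigma\mathcal A\Sigma$ plus a positive rank-one operator, which proves (3). Section A1 approximates the pair by finite-dimensional safe games, which proves the second claim. □

### 3.4. Stability determines harm

**Theorem 2.** *The harm exponent of a method is*

$$\theta=1-\sup\{\alpha\in[0,1):\text{ the method is stable on }\Omega_\alpha\}.$$

*Moreover, if $|p_k|\le M$ on $\Omega_\alpha$ for all $k$, then $H(\kappa)\le(1+\sqrt2)^2M^2\kappa^{1-\alpha}$.*

*Proof.* We prove the second claim first. It is immediate for $\alpha=0$. Crouzeix & Palencia (2017) show that $\|q(N)\|\le(1+\sqrt2)\max_{W(N)}|q|$ for every square matrix $N$ and every $q$ holomorphic near $W(N)$. Apply this to the matrix in lemma 1, with $q(\mu)=p_k(1/\mu)$, to get $\|p_k(A)\|_{B^\alpha}\le(1+\sqrt2)M$. The claim follows from

$$B^\alpha\preceq B\preceq\kappa^{1-\alpha}B^\alpha. \tag{6}$$

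It remains to prove stability on $\Omega_\alpha$ whenever $\alpha<1-\theta$. Choose $\gamma$ with $\alpha<\gamma<1-\theta$. There is a constant $K$ such that $H(\kappa)\le K\kappa^{1-\gamma}$ for all $\kappa\ge1$.

Let $\chi_n$ denote multiplication by the indicator of $[n,n+1]$. For an integer $n\le0$, take $\kappa=e^{|n|}$. Then $b_\kappa\ge\kappa/2$ on $[0,1]$ and $b_\kappa\le4$ on $[n,n+1]$. Lemma 2 gives

$$\|\chi_0\,p_k(\mathcal A)\,\chi_n\|^2\le8H(\kappa)/\kappa\le8Ke^{-\gamma|n|}.$$

The reflection $x\mapsto1-x$ commutes with $\mathcal A$, so the bound also holds for $n>0$.

Let $|\operatorname{Im}z|\le\pi\alpha/2$. By (5),

$$p_k(1/\cosh z)\,\chi_0e_z=\sum_{n\in\mathbb Z}\chi_0\,p_k(\mathcal A)\,\chi_ne_z.$$

The sum converges absolutely because each convolution power of $a$ is integrable against $e^{\alpha|x|/2}$. Since $\|\chi_ne_z\|\le e^{\alpha|n|/2}\|\chi_0e_z\|$, we obtain

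$$|p_k(1/\cosh z)|\le\sqrt{8K}\sum_{n\in\mathbb Z}e^{-(\gamma-\alpha)|n|/2}.$$

The right side is finite and independent of $k$ and $z$. □

## 4. Gradient Descent and Acceleration

### 4.1. An arcsine law

For gradient descent, the estimates can be made explicit for every $h$ and $\kappa$.

**Theorem 3.** *Let $0<h<2$, $\theta=\frac2\pi\arcsin\frac h2$ and $U=\kappa^\theta$. Gradient descent with learning rate $h$ satisfies*

$$\frac{1-h^2/4}{500}\cdot\frac{U}{(2+\log U)^2}\ \le\ H(\kappa)\ \le\ U.$$

*Proof.* Put $\alpha=1-\theta$, so that $\cos\phi=h/2$. Let $N=B^{\alpha/2}A^{-1}B^{-\alpha/2}$. Lemma 1 gives $\operatorname{Re}v^*Nv\ge\frac h2\|v\|^2$, and hence

$$\|(N-hI)v\|^2=\|Nv\|^2-2h\operatorname{Re}v^*Nv+h^2\|v\|^2\le\|Nv\|^2.$$

Thus $\|I-hA\|_{B^\alpha}=\|I-hN^{-1}\|\le1$, and (6) gives the upper bound. The lower bound is proved in section A2. □

For $h\le1$, the exponent lies between $h/\pi$ and $h/3$. Harm is therefore bounded exactly when $h\log\kappa$ is bounded.

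*Remark* 1 (populations). The proof shows that $w^\intercal B^{1-\theta}w$ never increases. This quantity does not depend on $A$. The upper bound therefore holds for any number of learners satisfying (3), moving in any order with learning rates at most $h$.

### 4.2. The optimal trade-off

A method has **rate** $r$ if $\max_{0\le\lambda\le1}\lambda p_k(\lambda)^2=O(k^{-r})$. Equivalently, $\ell_1(w_k)=O(k^{-r})\|w_0\|^2$ uniformly in $A$. Gradient descent has rate 1, and the method of Nesterov (1983) has rate 2.

**Theorem 4.** *A method with rate $r$ has harm exponent at least $r-1$. Conversely, for each $0<\theta<1$ there is a method with rate $1+\theta$ and $H(\kappa)\le53\,\kappa^\theta$ for all $\kappa\ge1$.*

*Proof.* Fix $\alpha\in[0,1)$ and put $\beta=2-\alpha$. On the strip $|\operatorname{Im}y|<\pi/2$, with $y$ and $-y$ identified, consider

$$\lambda=-1/\cosh(\beta y)\qquad\text{and}\qquad u=\cosh y.$$

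The first map is a conformal bijection onto the complement of $\Omega_\alpha$ in the Riemann sphere. The second is a conformal bijection onto the right half-plane. The point $\lambda=\infty$ corresponds to $u_0=\cos(\pi/(2\beta))>0$. Hence

$$\Phi(\lambda)=\frac{u+u_0}{u-u_0}=1+\frac{2u_0}{u-u_0}$$

maps the exterior of $\Omega_\alpha$ onto the exterior of the unit disc, fixing $\infty$. It maps the negative axis onto $(1,\infty)$. As $\lambda\to0$ we have $|u|\asymp|\lambda|^{-1/\beta}$, so

$$|\Phi(\lambda)-1|\asymp|\lambda|^{1/\beta}. \tag{7}$$

*Lower bound.* Suppose $|p_k|\le M$ on $\Omega_\alpha$ for all $k$. The maximum principle for $p_k/\Phi^k$ gives $|p_k|\le M|\Phi|^k$ outside $\Omega_\alpha$. By (7), there is $c>0$ such that $|p_k|\le eM$ on the disc $|\lambda|\le ck^{-\beta}$ for every $k\ge1$.

Schwarz's lemma, applied to $p_k-1$, now gives $p_k(\lambda)\ge1/2$ at $\lambda=ck^{-\beta}/(2eM+2)$. Therefore $r\le2-\alpha$. Taking the supremum over such $\alpha$ and applying theorem 2 yields $r\le1+\theta$.

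*Construction.* Take $\alpha=1-\theta$. Let $F_j$ be the polynomial part of $\Phi^j$ at infinity. It is real, has degree $j$, and is the $j$th Faber polynomial of $\Omega_\alpha$ up to sign.

The Faber polynomials of a Jordan domain whose boundary has finite total rotation are uniformly bounded on its closure (Kővari & Pommerenke, 1967). This applies here, since $\partial\Omega_\alpha$ is a regular analytic arc whose ends meet at a corner. So $|F_j|\le K$ on $\Omega_\alpha$ for some $K$ and all $j$. By the maximum principle, $|F_j-\Phi^j|\le K+1$ outside $\Omega_\alpha$.

Define $R_k>0$ by $\Phi(-R_k)^{k+1}=3K+1$. Then $F_{k+1}(-R_k)\ge2K$, and (7) gives $R_k\asymp k^{-\beta}$. The function

$$q_k(\lambda)=\frac{1-F_{k+1}(\lambda)/F_{k+1}(-R_k)}{1+\lambda/R_k}$$

is a real polynomial of degree $k$. On $\Omega_\alpha$, its numerator has modulus between $1/2$ and $3/2$. Hence $p_k=q_k/q_k(0)$ satisfies

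$$|p_k(\lambda)|\le\frac3{|1+\lambda/R_k|}\le3\quad\text{on }\Omega_\alpha.$$

On $[0,1]$ this gives $\lambda p_k(\lambda)^2\le9R_k/4$, so the rate is $\beta=1+\theta$. Theorem 2 gives $H(\kappa)\le9(1+\sqrt2)^2\kappa^\theta\le53\kappa^\theta$. □

Since each $p_k$ has degree exactly $k$, the vector $w_{k+1}-w_0$ is a fixed linear combination of the gradients at $w_0,\dots,w_k$. The optimal method thus needs gradients only at actions it actually plays.

## 5. Convex Games

The threshold $1/\log\kappa$ persists for nonquadratic learners. It fails for nonquadratic bystanders. We keep the normalization of section 3.

**Theorem 5.** *In a safe game, let the learner run gradient descent with learning rate $h$.*

*(i) If $\ell_2$ is quadratic and $0<h<2$, then $\ell_2(w_k)\le\kappa^{h/2}\ell_2(w_0)$.*

*(ii) For general $\ell_2$ and $0<h\le1$, we have $\ell_2(w_k)\le(1+h\sqrt\kappa)^2\ell_2(w_0)$.*

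*(iii) For $0<h\le1$, there is a safe game on $\mathbb R^2$, with $\ell_1$ quadratic, in which $\ell_2(w_k)\ge\frac{(\kappa-1)h^2}{5000}\ell_2(w_0)$ for some $k$ and $w_0\ne0$.*

*Proof.* (i) Write $\ell_2=\frac12w^\intercal Bw$. Replacing $\ell_1$ by $(1-\epsilon)\ell_1+\frac\epsilon2\|w\|^2$ and passing to the limit, we may assume $\nabla\ell_1$ is onto.

Fix $w$, and put $g=\nabla\ell_1(w)$ and $E_s=B(sI+B)^{-1}$ for $s>0$. Choose $v$ with $\nabla\ell_1(v)=g-E_sg$. Then $E_sg=B\nabla\ell_1(v)/s$, so safety at $v$ gives $\langle E_sg,v\rangle\ge0$. Cocoercivity of the gradient of a 1-smooth convex function gives $\langle E_sg,w-v\rangle\ge\|E_sg\|^2$. Adding,

$$\langle E_sg,w\rangle\ge\langle E_s^2g,g\rangle.$$

Integrate over $s>0$ against $\frac{\sin\pi\alpha}\pi s^{\alpha-1}ds$, with $\alpha=1-h/2$. By the beta integral, $E_s$ integrates to $B^\alpha$ and $E_s^2$ to $(1-\alpha)B^\alpha$. Thus $\langle B^\alpha g,w\rangle\ge\frac h2\|g\|_{B^\alpha}^2$, which says $\|w-hg\|_{B^\alpha}\le\|w\|_{B^\alpha}$. Conclude with (6).

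(ii) We use a standard comparison with the gradient flow $x(t)$ of $\ell_1$ from $w_0$. By safety, $\ell_2(x(t))\le\ell_2(w_0)$. Put $g_j=\nabla\ell_1(w_j)$, and $X(t)=w_j-(t-jh)g_j$ on $[jh,(j+1)h]$. Convexity and smoothness give

$$\tfrac12\tfrac d{dt}\|X-x\|^2=\langle X-x,\nabla\ell_1(x)-g_j\rangle\le\ell_1(X)-\ell_1(w_j)-\langle g_j,X-w_j\rangle\le\tfrac12h^2\|g_j\|^2.$$

The descent lemma gives $h\sum_j\|g_j\|^2\le2(\ell_1(w_0)-\ell_1(0))\le\|w_0\|^2$. Therefore

$$\|w_k-x(kh)\|\le h\|w_0\|\le h\sqrt{2\ell_2(w_0)}.$$

The function $\sqrt{2\ell_2}$ is $\sqrt\kappa$-Lipschitz, since $\|\nabla\ell_2\|^2\le2\kappa\ell_2$. The claim follows.

(iii) Let $P=\{(x,y):y\ge x^2\}$ and

$$\ell_1=\tfrac14x^2+\tfrac12y^2,\qquad\ell_2=\tfrac12\|w\|^2+\tfrac{\kappa-1}2\operatorname{dist}(w,P)^2.$$

The gradient flow of $\ell_1$ is nonexpansive, fixes the origin, and preserves the convex set $P$. It therefore never increases $\ell_2$, so the game is safe.

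Start at $w_0=(1,1)$, where $\ell_2=1$, and take $k=\lfloor1/h\rfloor$. Then

$$x_k^2-y_k=(1-h+h^2/4)^k-(1-h)^k\ge\frac{kh^2}4(1-h)^{k-1}\ge\frac h{8e}.$$

The tangent to the parabola at $x_k$ has slope at most 2, so $\operatorname{dist}(w_k,P)\ge h/(8e\sqrt5)\ge h/50$. □

## 6. Conclusion

Safety and strong-typing give the same protection against infinitesimal steps and very different protection against finite ones. A strongly-typed agent can set its learning rate from its own loss alone. For an agent that is merely safe, no fixed learning rate keeps the harm bounded over all bystanders. In quadratic games, each gain in the exponent of convergence beyond $1/k$ costs the same amount in the exponent of harm.

Two questions remain open. For a convex learner and a quadratic bystander, we have only placed the exponent between $\frac2\pi\arcsin\frac h2$ and $\frac h2$. Also, theorems 2 and 4 concern predetermined coefficients, and we do not know whether adaptive methods can improve the trade-off.

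# APPENDIX

## A1. Completing the proof of lemma 2

Fix $\kappa$ and an integer $n\ge\kappa$, and put $\epsilon=\kappa/n$. Let $B_n$ multiply by the step function $b_\kappa(\lfloor nx\rfloor/n)$. Then $I\preceq B_n\preceq\kappa I$, and $\|B_n-\mathcal B_\kappa\|\le\epsilon$ because $b_\kappa$ is $\kappa$-Lipschitz.

Put $A_n=(1-\epsilon)\mathcal A+\epsilon I$. Since $A_n\mathcal B_\kappa+\mathcal B_\kappa A_n\succeq2\epsilon I$ and $\|A_n\|\le1$, we have $A_nB_n+B_nA_n\succeq0$.

Let $P_n$ project onto the step functions on the grid $\frac1n\mathbb Z$ that are supported in $[-n,n]$. It commutes with $B_n$. Hence $P_nA_nP_n$ and $B_n$ satisfy (3) on the finite-dimensional range of $P_n$, and

$$\|p_k(P_nA_nP_n)P_nw\|_{B_n}^2\le H(\kappa)\,\|P_nw\|_{B_n}^2$$

for every real $w\in L^2(\mathbb R)$. As $n\to\infty$, $P_n\to I$ strongly, while $A_n\to\mathcal A$ and $B_n\to\mathcal B_\kappa$ in norm. The inequality passes to the limit. It extends to complex $w$ by taking real and imaginary parts. □

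## A2. The lower bound in theorem 3

Write $\mathcal B=\mathcal B_\kappa$ and $T=I-h\mathcal A$. We bound the powers of $T$ from below through a resolvent.

Take $0<\vartheta<\theta$, and put $s=\sin(\pi\vartheta/2)<h/2$ and $r=s/(h-s)<1$. Then $I+rT=(1+r)(I-s\mathcal A)$. The Neumann series and lemma 2 give

$$\|(I-s\mathcal A)^{-1}\|_{\mathcal B}\le\frac{1+r}{1-r}\sqrt{H(\kappa)}=\frac{\sqrt{H(\kappa)}}{1-2s/h}. \tag{A1}$$

The operator $(I-s\mathcal A)^{-1}-I$ has Fourier multiplier $s/(\cosh\pi\omega-s)$. By (1), with $a=\pi(1+\vartheta)/2$, it is convolution with

$$G(x)=\frac{\tan(\pi\vartheta/2)}\pi\cdot\frac{\sinh((1+\vartheta)x/2)}{\sinh x}.$$

For $x>0$ and $0<c<1$, concavity gives $1-e^{-2cx}\ge c(1-e^{-2x})$. Taking $c=(1+\vartheta)/2$ yields

$$G(x)\ge\tfrac\vartheta4e^{-(1-\vartheta)x/2},\qquad x>0.$$

Let $\Lambda=\log\kappa$. On $[-\Lambda,0]$ we have $\kappa e^x/2\le b_\kappa(x)\le2\kappa e^x$. So, for $-\Lambda\le y<-\Lambda/2<x\le0$, the kernel of $\mathcal B^{1/2}(I-s\mathcal A)^{-1}\mathcal B^{-1/2}$ is at least $\frac\vartheta8e^{\vartheta(x-y)/2}$. Testing against $e^{\vartheta x/2}$ and $e^{-\vartheta y/2}$ on these two intervals gives

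$$\|(I-s\mathcal A)^{-1}\|_{\mathcal B}\ge\frac\vartheta8\int_0^{\Lambda/2}e^{\vartheta t}dt=\frac{\kappa^{\vartheta/2}-1}8. \tag{A2}$$

If $U\le4e^2$, the claimed bound follows from $H(\kappa)\ge1$. Otherwise choose $\vartheta=(1-\epsilon)\theta$ with $\epsilon=2/(2+\log U)$. Then

$$\kappa^{\vartheta/2}-1\ge\frac{\sqrt U}e-1\ge\frac{\sqrt U}{2e}.$$

With $\psi=\pi\theta/2$, we also have

$$1-\frac{2s}h=\frac{\sin\psi-\sin((1-\epsilon)\psi)}{\sin\psi}\ge\epsilon\cos\psi=\epsilon\sqrt{1-h^2/4}.$$

Combining these estimates with (A1) and (A2) gives

$$H(\kappa)\ge\frac{(1-h^2/4)\,U}{64e^2(2+\log U)^2},$$

and $64e^2<500$. □
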